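# From monotone friction laws to slip-rate weakening: existence and nonuniqueness without viscosity for elastodynamic contact on a flat surface

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a three-dimensional homogeneous isotropic elastic body that slides on a flat contact surface under a prescribed normal pressure. The friction coefficient $\mu$ is a continuous function of the slip rate with at most linear growth, and the friction law need not be monotone. The resulting hyperbolic hemivariational inequality contains no viscosity, so neither a compactness argument nor a smallness condition applies.

For sufficiently regular compatible data, we prove existence on every time interval in two cases. If $\mu(r)\to\infty$ as $r\to\infty$, the body may be a bounded Lipschitz domain, a layer, or a half-space. If $\liminf_{r\to\infty}\mu(r)<\sup\mu$, it is a layer or a half-space. The second case contains the classical laws that decrease from a static to a kinetic coefficient. The slip rate is an integrable function, and the friction law holds almost everywhere. In both cases, every nonmonotone law has infinitely many solutions for suitable loads. The proof alternates between monotone friction problems and convex integration with shear waves.

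**MSC:** 47J20; 49J52; 35L85; 74H20; 74M10; 74M15

**Keywords:** Hyperbolic hemivariational inequality; Slip-rate dependent friction; Nonmonotone friction; Elastodynamics; Convex integration

## 1 Introduction

Gwinner [4] obtains solutions of variational-hemivariational inequalities in two ways. Either the nonmonotone term acts through a compact trace operator and is pseudomonotone, or a smallness condition lets a strongly monotone operator dominate it; see [4, Theorems 6.1 and 6.2, Remark 6.2]. He applies the first approach to static contact with nonmonotone friction, and names time-dependent contact as a further direction.

In the dynamic problem for an elastic body, both approaches fail. Friction acts on the trace of the velocity, whereas the energy controls the velocity only in $L^2(\Omega)$. Hence there is no compactness, and there is no coercive term in the velocity to dominate the friction.

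The usual remedy is to add viscosity to the material; see [6, 10, 12, 17] and, for rate-and-state laws, [14]. Without viscosity, there is the classical theory for monotone friction [3]. Nonmonotone laws have been analysed in one space dimension by Ionescu and Paumier [7] and by Renard [15]. In higher dimensions, Rice, Lapusta, and Ranjith [16] showed that pure slip-rate weakening leads, after linearization, to ill-posedness or to supersonic disturbances. We know of no general existence theorem for a nonmonotone slip-rate law in a purely elastic body of dimension greater than one.

We prove such a theorem in three dimensions. The material is homogeneous and isotropic, the contact surface is flat, the normal pressure is prescribed, and the data are compatible. The coefficient $\mu$ is continuous with at most linear growth, and one of the following holds:

- $\mu(r)\to\infty$, and the body is a bounded Lipschitz domain, a layer, or a half-space;
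- $\liminf_{r\to\infty}\mu(r)<\sup\mu$, and the body is a layer or a half-space.

Then a weak solution exists on every time interval (Theorem 6.1). There is no restriction on the size of the data or on the steepness of the weakening. Conversely, any amount of weakening destroys uniqueness for suitable loads (Theorem 7.1). This contrasts with the one-dimensional model, where uniqueness survives as long as the weakening is smaller than the shear impedance [7].

The proof replaces $\mu$ by a monotone law lying between the two monotone envelopes of $\mu$. A shear wave then moves the pair (slip rate, friction force) along a chord towards the graph of $\mu$. A new monotone law, fitted to the moved pair, absorbs the error, and the process is repeated.

Several ingredients have predecessors. The use of a monotone problem as a starting point for convex integration comes from forward-backward diffusion [9, 18], where nonuniqueness goes back to Höllig [5]. The mollifier argument for strong convergence is that of Müller and Šverák [13]. Frictional sliding accompanied by radiated plane waves appears in [1, 16]. Convex integration has been applied to nonlinear bulk laws of elastodynamics in [8, 11]. Here the bulk equation is linear and only the boundary condition is nonlinear, so the oscillations must be waves and cannot be confined to small cells.

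Section 2 formulates the problem, and Sect. 3 solves the auxiliary monotone problems. Section 4 constructs the chords and waves, which Sect. 5 combines into the iteration step. Existence is proved in Sect. 6. Section 7 treats nonuniqueness and examples, and Sect. 8 lists what remains open.

## 2 A dynamic contact problem and its hemivariational formulation

Let $T>0$. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain or a *layer* $\mathbb R^2\times(0,L)$ with $0<L\le\infty$. Thus the half-space counts as a layer. The contact surface $\Gamma_C$ is a nonempty bounded open subset of the plane $\{x_3=0\}$, and near each of its points $\Omega$ coincides with $\{x_3>0\}$. We put
$$Q=\Omega\times(0,T),\qquad \Sigma=\Gamma_C\times(0,T).$$
We write $x=(x',x_3)$ and $w_T=(w_1,w_2)$, and identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$.

Units are chosen so that the density and the shear modulus equal one. The stress is $\sigma=\mathcal A\varepsilon(u)$, where
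$$\mathcal A\varepsilon=2\varepsilon+\lambda(\operatorname{tr}\varepsilon)I,\qquad \lambda>-2/3 .$$
Let $H=L^2(\Omega;\mathbb R^3)$. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Set
$$B(u,w)=(\mathcal A\varepsilon(u),\varepsilon(w)),\qquad E(u;t)=\tfrac12\|u'(t)\|^2+\tfrac12B(u(t),u(t)).$$
By Korn's inequality, $B(w,w)+\|w\|^2$ is equivalent to the squared $H^1$ norm.

The following conditions are assumed throughout.

$[C_V]$ $V$ is a closed subspace of $H^1(\Omega;\mathbb R^3)$. It contains every $H^1$ field $w$ with compact support in $\Omega\cup\Gamma_C$ and $w_3=0$ on $\Gamma_C$.

$[C_d]$ The data satisfy:

1. $f\in H^1(0,T;H)$, and $p\in C^2(\overline\Sigma)$ with $\min p>0$;
2. $u_0,u_1\in V$, $|B(u_0,w)|\le C\|w\|$ for all $w\in V$, and $(u_1)_T=0$ on $\Gamma_C$.

$[C_\mu]$ $\mu:[0,\infty)\to[0,\infty)$ is continuous, and $\mu(r)\le c(1+r)$.

The space $V$ encodes all boundary conditions other than friction. For bilateral contact of a body clamped on a part $\Gamma_D$ disjoint from $\Gamma_C$, one takes $V=\{w: w=0\text{ on }\Gamma_D,\ w_3=0\text{ on }\Gamma_C\}$. A body starting from rest satisfies $[C_d](2)$.

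The superpotential $j(v)=\int_0^{|v|}\mu(\rho)\,d\rho$ on $\mathbb R^2$ has the Clarke subdifferential
$$\partial j(v)=\mu(|v|)\operatorname{Sgn}v .$$
Here $\operatorname{Sgn}v=\{v/|v|\}$ for $v\ne0$, and $\operatorname{Sgn}0$ is the closed unit disc. The equation of motion and the friction law are
$$u''-\operatorname{Div}\sigma=f\quad\text{in }Q,\qquad -\sigma_T\in p\,\partial j(u_T')\quad\text{on }\Sigma .$$

**Problem $(\mathcal P)$:** Find $u\in L^\infty(0,T;V)$ with $u'\in L^\infty(0,T;H)$, $u''\in L^2(0,T;V^*)$, $u(0)=u_0$, and $u'(0)=u_1$, together with $v\in L^1(\Sigma;\mathbb R^2)$ and $\xi\in L^2(\Sigma;\mathbb R^2)$, such that $v=\partial_t(u_T|_\Sigma)$ and
$$\langle u'',w\rangle+B(u,w)+\int_{\Gamma_C}p\,\xi\cdot w_T=(f,w)\qquad\forall w\in V,\ \text{a.a. }t,\tag{1}$$
$$\xi\in\mu(|v|)\operatorname{Sgn}v\qquad\text{a.e. on }\Sigma.\tag{2}$$

Every solution satisfies the hemivariational inequality
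$$\langle u'',w\rangle+B(u,w)+\int_{\Gamma_C}p\,j^0(v;w_T)\ge(f,w)\qquad\forall w\in V,\ \text{a.a. }t .$$

We shall solve $(\mathcal P)$ under either of the following conditions.

**(S)** $\mu(r)\to\infty$ as $r\to\infty$.

**(W)** $\Omega$ is a layer, and $\liminf_{r\to\infty}\mu(r)<\sup\mu\le\infty$.

For a layer, these conditions omit only those coefficients that converge at infinity to a finite supremum.

## 3 A family of monotone friction laws

Introduce the continuous nondecreasing envelopes of $\mu$ and their difference,
$$\mu_-(r)=\inf_{\rho\ge r}\mu(\rho),\qquad \mu_+(r)=\max_{\rho\le r}\mu(\rho),\qquad \delta=\mu_+-\mu_- .$$
Then $\mu_-\le\mu\le\mu_+$, and $\delta\equiv0$ exactly when $\mu$ is nondecreasing. For $\alpha\in[0,1]$, the function
$$M(\alpha,r)=(1-\alpha)\mu_-(r)+\alpha\mu_+(r)$$
is nondecreasing in both variables. Let $\Theta(y)=(1+e^{-y})^{-1}$. For $\theta\in(0,1)$ and $a\in\mathbb R$, define
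$$m_\theta(a,r)=M\big(\theta\,\Theta(r+a),r\big).$$
This function is nondecreasing in $r$, and
$$0\le\partial_am_\theta(a,r)\le\delta(r)\Theta'(r+a)\le\delta(r).\tag{3}$$
For $\rho<r_2$ we have
$$m_\theta(a,r_2)-m_\theta(a,\rho)\ge\theta\big(\Theta(r_2+a)-\Theta(\rho+a)\big)\delta(\rho).$$
Consequently,
$$r_1<r_2,\quad m_\theta(a,r_1)=m_\theta(a,r_2)\quad\Longrightarrow\quad\delta=0\ \text{ on }[r_1,r_2].\tag{4}$$
We also use the elementary inequality
$$(s_1n_1-s_2n_2)\cdot(r_1n_1-r_2n_2)\ge(s_1-s_2)(r_1-r_2),\tag{5}$$
valid for unit vectors $n_i$ and $r_i,s_i\ge0$.

Let $\theta\in(0,1)$ and $a\in C^1(\overline\Sigma)$. An *auxiliary solution* for $(\theta,a)$ is a solution of $(\mathcal P)$ with (2) replaced by
$$\xi\in m_\theta\big(a(x,t),|v|\big)\operatorname{Sgn}v,\tag{6}$$
which in addition satisfies $u'\in L^\infty(0,T;V)$ and $u''\in L^\infty(0,T;H)$. In particular, $u'\in H^1(Q)$ and $v\in L^2(\Sigma)$.

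**Proposition 3.1** *For every $(\theta,a)$ there is an auxiliary solution. Every auxiliary solution satisfies*
$$E(u;t)+\int_0^t\!\!\int_{\Gamma_C}p\,\xi\cdot v=E(u;0)+\int_0^t(f,u'),\tag{7}$$
$$\sup_t\big(E(u;t)+\|u(t)\|^2\big)+\int_\Sigma|\xi||v|+\int_\Sigma|\xi|^2\le C,\tag{8}$$
*where $C$ does not depend on $(\theta,a)$.*

*Proof* Testing (1) with $u'$ gives (7). Then (8) follows from $\xi\cdot v=|\xi||v|$ and $|\xi|^2\le c|\xi|+c|\xi||v|$. It remains to prove existence.

1) Put
$$\beta_n(a,v)=m_\theta(a,|v|)\,\frac{v}{(n^{-2}+|v|^2)^{1/2}} .$$
For $a_1,a_2$ in a bounded set, we claim that
$$\big(\beta_n(a_1,v_1)-\beta_n(a_2,v_2)\big)\cdot(v_1-v_2)\ge-C|a_1-a_2|^2\tag{9}$$
with $C$ independent of $n$. Let $r_i=|v_i|$ and $s_i=|\beta_n(a_i,v_i)|$, and assume $r_1\ge r_2$.

If $r_1+a_1\ge r_2+a_2$, then $s_1\ge s_2$. Otherwise $r_1-r_2\le|a_1-a_2|$, and
$$s_2-s_1\le|m_\theta(a_2,r_2)-m_\theta(a_1,r_2)|\le C|a_1-a_2|.$$
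The last step uses (3), the linear growth of $\delta$, and the exponential decay of $\Theta'$. In both cases (5) gives (9).

2) Take increasing finite-dimensional spaces $V_n\subset V$ that contain $u_0,u_1$ and have dense union. By Peano's theorem and the energy estimate, the Galerkin equations with $\xi=\beta_n(a,v)$ have a solution $u=u_n\in C^2([0,T];V_n)$. Condition $[C_d](2)$ bounds $\|u_n''(0)\|$.

Subtract the equations at times $t+h$ and $t$, and test with $u'(t+h)-u'(t)$. Use (9), integrate in time, divide by $h^2$, and let $h\to0$. This yields
$$E(u';t)\le C+\int_0^t(f',u'')-\int_0^t\!\!\int_{\Gamma_C}p_t\,\beta_n(a,v)\cdot v_t .$$
Let $J(a,v)$ be the potential of $\beta_n(a,\cdot)$ with $J(a,0)=0$. Then
$$\beta_n\cdot v_t=\partial_t[J(a,v)]-a_t\,\partial_aJ,\qquad |J|+|\partial_aJ|\le C(1+|v|^2).$$
After an integration by parts in time, the last integral above is therefore bounded by
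$$C\Big(1+\|v(t)\|_{L^2(\Gamma_C)}^2+\int_0^t\|v\|_{L^2(\Gamma_C)}^2\Big).$$
For every $\eta>0$ we have $\|v\|^2_{L^2(\Gamma_C)}\le\eta B(u',u')+C_\eta\|u'\|^2$. Gronwall's lemma now bounds $E(u_n';t)$ uniformly in $n$ and $t$.

3) Thus $u_n'$ is bounded in $H^1(Q)$. Along a subsequence, $v_n\to v$ in $L^2(\Sigma)$ and a.e., and $\beta_n(a,v_n)\rightharpoonup\xi$ in $L^2(\Sigma)$. Where $v\neq0$, the sequence $\beta_n(a,v_n)$ converges pointwise. Where $v=0$, its modulus has upper limit at most $m_\theta(a,0)$. Hence (6) holds, and the linear equation (1) passes to the limit. □

## 4 Chords and shear waves

From now on we assume (S) or (W). Define
$$U=\{(r,s):r>0,\ \mu_-(r)<s<\mu_+(r)\},\qquad D(r,s)=\min\{1,r,|s-\mu(r)|\}.$$
The set $U$ is open, and the continuous function $D$ measures the defect in the friction law.

The *state* of an auxiliary solution is
$$P=(r,s)=(|v|,|\xi|).$$
If $r>0$ and $\delta(r)>0$, then $P\in U$. Otherwise $D(P)=0$.

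In case (S), let $Z=\{0\}$. In case (W), let $Z=(0,z_0)$, where $z_0>0$ is fixed with $z_0\max p<\min\{1,L/T\}$.

For $K\in\mathbb N$, let $U_K$ be the set of points $(r,s)$ with the following property. There are $z\in Z$ and $0\le r_1<r<r_2<r_3\le K$ such that the line $\ell(\rho)=s-z(\rho-r)$ satisfies
$$\mu(r_1)>\ell(r_1),\qquad\mu(r_2)<\ell(r_2),\qquad\mu(r_3)>\ell(r_3).\tag{10}$$
We put $U_0=\emptyset$.

**Lemma 4.1** *The sets $U_K$ are open and increase to $U$. Let $P\in U_K$ and $\eta>0$. Then there are $z\in Z$ and a smooth $1$-periodic function $W$ of mean zero such that, for all $P'$ in a neighbourhood of $P$,*
$$P'+W(y)(1,-z)\in U_K\quad\forall y,\qquad\int_0^1D\big(P'+W(y)(1,-z)\big)\,dy<\eta .\tag{11}$$

*Proof* Openness is clear. Since $\ell$ is nonincreasing, (10) gives $\mu(r_2)<s<\mu(r_1)$, so $U_K\subset U$.

Conversely, for $(r,s)\in U$ there are $r_1<r<r_2$ with $\mu(r_2)<s<\mu(r_1)$. The first two inequalities in (10) then hold for small $z$. The third holds for large $r_3$, because $\mu\to\infty$ in case (S) and $\ell\to-\infty$ in case (W).

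By openness and continuity, it suffices to prove (11) for $P'=P=(r,s)$. If $s=\mu(r)$, take $W=0$. Otherwise choose $\ell$ as in (10), and let $(\rho_-,\rho_+)$ be the component of $\{\rho>0:\mu(\rho)\ne\ell(\rho)\}$ that contains $r$. We check that $(\rho,\ell(\rho))\in U_K$ for every $\rho$ in this interval.

- If $\mu<\ell$ there, then $r_1<\rho_-$ and $\rho_+<r_3$. Use $r_1$, a point of $(\rho,\rho_+)$, and $r_3$ in (10).
- If $\mu>\ell$ there, then $\rho_+<r_2$. Use a point of $(\rho_-,\rho)$, $r_2$, and $r_3$.

The function $D$ vanishes at both endpoints $(\rho_\pm,\ell(\rho_\pm))$ of this chord. Choose $W$ with mean zero and values in $(\rho_--r,\rho_+-r)$, close to the ends of this interval outside a set of small measure. □

The next lemma realizes such chords by waves. The amplitude is only required to lie in $H^1$. This will allow it to depend on the current slip rate.

**Lemma 4.2** *Let $e\in\mathbb R^2$ be a unit vector and $b\in[0,1)$. If $b>0$, assume that $\Omega$ is a layer and $bT<L$. With $e_3=(0,0,1)$, put*
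$$\kappa=\sqrt{1-b^2}\;e_3\times e+b\,e_3,\qquad\varphi=t-\kappa\cdot x .$$
*Let $X\in H^1(Q)$ have compact support in $(\Omega\cup\Gamma_C)\times(0,T)$ and trace $\chi$ on $\Sigma$. Let $W$ be smooth and periodic with mean zero, and let $\eta>0$.*

*Then, for all large $\omega$, there are a vector field $Y\in H^1(Q)$ and a symmetric tensor field $S\in H^1(Q)$, compactly supported in $(\Omega\cup\Gamma_C)\times(0,T]$, such that*
$$Y=\chi W(\omega\varphi)\,e,\qquad Se_3=-b\,\chi W(\omega\varphi)\,e\qquad\text{on }\Sigma,\tag{12}$$
*and the three fields*
$$F_1=Y_t-\operatorname{Div}S,\qquad F_2=\mathcal A^{-1}S_t-\varepsilon(Y),\qquad\int_0^tY$$
*have norm less than $\eta$ in $L^2(Q)$.*

*Proof* 1) Let $S_0=-(e\otimes\kappa+\kappa\otimes e)$. Since $|\kappa|=1$ and $\kappa\cdot e=0$, the plane wave $W(\omega\varphi)(e,S_0)$ has $F_1=F_2=0$. Moreover, $S_0e_3=-be$.

Write $X=X_0+X_1$, where $X_0$ is smooth, both terms have supports of the same kind as $X$, and $\|X_1\|_{H^1}$ is small. The pair $X_1W(\omega\varphi)(e,S_0)$ has the required boundary values for the amplitude $X_1$. Its residuals $F_1,F_2$ are bounded by $C\|X_1\|_{H^1}$, uniformly in $\omega$. Its time integral is $O(\omega^{-1})$ by an integration by parts. It remains to treat the trace $g\in C_c^\infty(\Sigma)$ of $X_0$.

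2) Fix a smooth cutoff $\zeta$ with $\zeta(0)=1$ and support in $[-1,1]$. We choose a smooth amplitude $G$ with trace $g$, compactly supported in $(\Omega\cup\Gamma_C)\times(0,T]$, such that $(\partial_t+\kappa\cdot\nabla)G$ is small in $L^2(Q)$.

For $b=0$, take $G=g(x',t)\zeta(x_3/h)$ with small $h$. The norm in question is then $O(h^{1/2})$. For $b>0$, extend $g$ by zero and take
$$G=g(x'-x_3\kappa_T/b,\ t-x_3/b).$$
Then $(\partial_t+\kappa\cdot\nabla)G=0$, and $x_3\le bT<L$ on the support of $G$.

3) Let $\Psi$ be periodic with $\Psi''=W$, and set
$$w=\omega^{-2}\operatorname{curl}\big(G\,\Psi(\omega\varphi)\,\kappa\times e\big),\qquad(Y^0,S^0)=(w_t,\mathcal A\varepsilon(w)).$$
We have $\operatorname{div}w=0$, $w=O(\omega^{-1})$, and
$$(Y^0,S^0)=GW(\omega\varphi)(e,S_0)+R,\qquad R=O(\omega^{-1}),\qquad\nabla_{x,t}R=O(1).$$
For this pair, $F_2=0$ and
$$F_1=w_{tt}-\Delta w=2W(\omega\varphi)\,e\,(\partial_t+\kappa\cdot\nabla)G+O(\omega^{-1}).$$
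Finally, subtract $\zeta(\omega x_3)R$. This makes the boundary values exact. It changes the residuals by $O(1)$ on a set of measure $O(\omega^{-1})$, and the time integral by $O(\omega^{-1})$. Adding the pair from step 1) completes the proof. □

By $[C_V]$, $Y(t)\in V$ for a.a. $t$. Since the outer normal on $\Gamma_C$ is $-e_3$, Green's formula gives
$$(Y_t,w)+(S,\varepsilon(w))+\int_{\Gamma_C}Se_3\cdot w_T=(F_1,w)\qquad\forall w\in V.\tag{13}$$

## 5 From one monotone law to the next

In case (S), the bound (8) and $|\xi||v|\ge\mu_-(|v|)|v|$ show that the slip rates of all auxiliary solutions are uniformly integrable.

In case (W), the energy does not prevent concentration of the slip rate, and we need a further quantity. In this case $\delta(r)$ is bounded below by a positive constant for large $r$. Hence
$$r_*=\sup\big(\{0\}\cup\{r:\delta(r)=0\}\big)$$
is finite. Put $\psi(r)=(r-r_*)_+$. No point of $U$ has first coordinate $r_*$, so $\psi$ is affine along every segment contained in $U$. For an auxiliary solution with state $P=(r,s)$, define
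$$N_K(u)=\int_{\{P\notin U_K\}}\psi(r).$$
We have $P\in U$ wherever $\psi(r)>0$, and $U_K\subset\{r<K\}$. Therefore
$$\int_{\{r\ge K\}}\psi(r)\le N_K(u),\qquad\lim_{K\to\infty}N_K(u)=0.\tag{14}$$

**Proposition 5.1** *Let $u$ be an auxiliary solution and $\eta>0$. There are auxiliary solutions $u_k$, with slip rates $v_k$ and states $P_k$, such that:*

(i) *$u_k\to u$ in $L^2(Q)$, and $v_k\rightharpoonup v$ in $L^1(\Sigma)$;*

(ii) *$\limsup_k\int_\Sigma D(P_k)\le(1+|\Sigma|)\eta$;*

(iii) *in case (W), $\limsup_kN_K(u_k)\le N_K(u)$ for every $K$.*

*Proof* Let $u$ belong to $(\theta,a)$. Write $v=rn$ and $\xi=sn$ with a measurable unit vector field $n$. Constants below do not depend on $k$.

**1) Choice of chords.** Cover each set $U_K\setminus U_{K-1}$ by countably many neighbourhoods from Lemma 4.1, and use inner regularity of the distribution of $P$. We obtain finitely many disjoint compact sets $C_i\subset U_{K_i}\setminus U_{K_i-1}$ with
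$$\big|\{P\in U\setminus\textstyle\bigcup_iC_i\}\big|<\eta .$$
Each $C_i$ has a compact neighbourhood $O_i$ on which (11) holds with $K=K_i$ and a fixed pair $(z_i,W_i)$. The range of $W_i$ is an interval containing zero. The points $P'+W_i(y)(1,-z_i)$ with $P'\in O_i$ form, as $i$ varies, a compact set $\mathcal K\subset U$.

On $U$, put $\alpha(r,s)=(s-\mu_-(r))/\delta(r)\in(0,1)$. Choose numbers
$$\theta\le\theta_0<\theta_1<\theta'<1\qquad\text{with }\alpha\le\theta_0\text{ on }\mathcal K .$$

**2) Addition of waves.** The map
$$\pi(x,t,w)=\big(|w|,m_\theta(a(x,t),|w|)\big)$$
is continuous on $\Sigma\times(\mathbb R^2\setminus\{0\})$, and $P=\pi(x,t,v)$ wherever $v\neq0$. Equip this space with the image of Lebesgue measure under $(x,t)\mapsto(x,t,v(x,t))$. Almost exhaust each $\pi^{-1}(C_i)$ by finitely many disjoint compact sets of small diameter, and surround these by slightly larger disjoint neighbourhoods.

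For each $k$, this gives finitely many functions $\chi_l\in C_c^\infty(\Sigma\times(\mathbb R^2\setminus\{0\});[0,1])$ and indices $i(l)$ with the following properties.

- The supports are disjoint and have diameter at most $1/k$, and $\pi(\operatorname{supp}\chi_l)\subset O_{i(l)}$.
- Outside a set $\Sigma_k\subset\Sigma$ of measure at most $2^{-k}$, each $\chi_l(x,t,v)$ equals $0$ or $1$, and $\sum_{i(l)=i}\chi_l(x,t,v)=1_{\{P\in C_i\}}$.

Pick $(x_l,t_l,w_l)\in\operatorname{supp}\chi_l$. Apply Lemma 4.2 with $W=W_{i(l)}$ and
$$e=\frac{w_l}{|w_l|},\qquad b=z_{i(l)}\,p(x_l,t_l),\qquad X=\chi_l\big(x',t,u_T'(x,t)\big)\,\zeta(x_3/h),$$
where $h$ is small. Note that $X\in H^1(Q)$ because $u'\in H^1(Q)$. Denote the phase by $\varphi_l$. Let $(Y_k,S_k)$ be the sum of these waves, chosen so that its residuals and $\int_0^tY_k$ tend to zero in $L^2(Q)$ as $k\to\infty$.

On $\Sigma$, define
$$\tilde v_k=v+Y_k,\qquad\tilde\xi_k=\xi+p^{-1}S_ke_3,$$
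$$\tilde P_k=(\tilde r_k,\tilde s_k)=P+\sum_l\chi_l(x,t,v)\,W_{i(l)}(\omega\varphi_l)\,(1,-z_{i(l)}).$$
Where some $\chi_l(x,t,v)$ is nonzero, we have $\tilde P_k\in\mathcal K$. Elsewhere $\tilde P_k=P$. In particular, $\tilde r_k-r$ is uniformly bounded.

The supports of the $\chi_l$ shrink and stay away from $w=0$, and $p$ is uniformly continuous. Hence (12) gives
$$\tilde v_k-\tilde r_kn\to0,\qquad\tilde\xi_k-\tilde s_kn\to0\qquad\text{uniformly on }\Sigma.\tag{15}$$
We take $\omega=\omega_k$ large enough that averaging over the phases, together with (11), also gives
$$\tilde r_k\rightharpoonup r\ \text{ in }L^2(\Sigma),\qquad\limsup_k\int_\Sigma D(\tilde P_k)\le(1+|\Sigma|)\eta.\tag{16}$$

**3) The new monotone law.** Set $\tilde\alpha_k=\alpha(\tilde P_k)$ where some $\chi_l(x,t,v)$ is nonzero, and $\tilde\alpha_k=\theta\Theta(r+a)$ elsewhere. Then $\alpha_0\le\tilde\alpha_k\le\theta_0$ for a constant $\alpha_0>0$. Put
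$$\tilde a_k=\Theta^{-1}(\tilde\alpha_k/\theta')-\tilde r_k ,$$
and write $m=m_{\theta'}$. We have $|\tilde a_k|\le C+r$ and
$$\tilde s_k\le m(\tilde a_k,\tilde r_k)\le M(\theta_0,\tilde r_k),\tag{17}$$
with equality in the first inequality wherever $\tilde r_k>0$.

Choose $a_k\in C_c^\infty(\Sigma)$ with $\|a_k-\tilde a_k\|_{L^2(\Sigma)}\le2^{-k}$. Let $u_k$ be an auxiliary solution for $(\theta',a_k)$, with slip rate $v_k$, friction force $\xi_k$, and state $P_k=(r_k,s_k)$.

**4) Stability.** Put $I_k=(s_k-\tilde s_k)(r_k-\tilde r_k)$. By (6) and (17), also at points where $r_k=0$ or $\tilde r_k=0$,
$$I_k\ge\big(m(a_k,r_k)-m(\tilde a_k,\tilde r_k)\big)(r_k-\tilde r_k)\ge-\delta(\tilde r_k)\,|a_k-\tilde a_k|\,|r_k-\tilde r_k| .\tag{18}$$
The second inequality uses monotonicity and (3).

Fix $R_0\ge1$ with $\theta'\Theta(R_0)\ge\theta_1$. We also require $\mu_-(R_0)\ge1$ in case (S), and $\inf_{[R_0,\infty)}\delta>0$ in case (W). Since $\sum_k|a_k-\tilde a_k|\in L^2(\Sigma)$, there is one function $g\in L^2(\Sigma)$ with
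$$g\ge\tilde r_k+|a_k|+R_0\qquad\text{for all }k .$$
On $\{r_k>g\}$, (17) yields
$$s_k\ge M(\theta_1,r_k)\ge\tilde s_k+(\theta_1-\theta_0)\delta(r_k).\tag{19}$$
On this set, therefore, $I_k\ge0$, and $s_k$ is bounded below by a positive constant. By (8), $r_k$ is bounded in $L^1(\Sigma)$. In case (W), (19) further gives a constant $\gamma>0$ such that
$$r_k\le g+I_k^+/\gamma\qquad\text{on }\Sigma .\tag{20}$$

On $\{r_k\le g\}$, (18) and the linear growth of $\mu$ give
$$I_k^-\le Cg^2\min\{1,|a_k-\tilde a_k|\}.$$
Hence $I_k^-\to0$ in $L^1(\Sigma)$ by dominated convergence.

Now let
$$A_k=u_k'-u'-Y_k,\qquad R_k=\mathcal A\varepsilon(u_k-u)-S_k .$$
Both fields vanish at $t=0$. Subtract (13) and the equation for $u$ from the equation for $u_k$, and test with $A_k$. Since $\mathcal A^{-1}R_k'=\varepsilon(A_k)-F_2$, we obtain
$$\frac12\frac d{dt}\Big(\|A_k\|^2+(\mathcal A^{-1}R_k,R_k)\Big)+\int_{\Gamma_C}p\,(\xi_k-\tilde\xi_k)\cdot(v_k-\tilde v_k)=-(F_1,A_k)-(F_2,R_k).$$
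By (5), (15), and the $L^1$ bounds on $r_k$ and $s_k$, the boundary integrand is at least $pI_k$ minus a function that tends to zero in $L^1(\Sigma)$. The residuals tend to zero in $L^2(Q)$. Integration in time therefore gives
$$\sup_t\|A_k(t)\|\to0,\qquad I_k\to0\quad\text{in }L^1(\Sigma).\tag{21}$$

**5) Proof of (i).** We have $u_k-u=\int_0^t(A_k+Y_k)\to0$ in $L^2(Q)$. The sequence $u_k$ is bounded in $H^1(Q)$, so its traces converge in $L^2(\Sigma)$. Thus $v_k\to v$ in the sense of distributions.

The $v_k$ are uniformly integrable. In case (S), this was noted at the beginning of the section. In case (W), it follows from (20) and (21). This proves (i).

**6) Proof of (ii) and (iii).** Pass to a subsequence along which $I_k\to0$ a.e. At almost every point of $\Sigma$, the following hold:

- $a_k-\tilde a_k\to0$, and the point lies in only finitely many $\Sigma_k$;
- the sequences $a_k$, $\tilde r_k$, and $\tilde s_k$ are bounded;
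- $r_k$ is bounded, by (20) in case (W), and by $I_k\to0$ and $\mu_-\to\infty$ in case (S).

Fix such a point, and let $(\bar a,\rho,\tilde\rho)$ be any cluster point of $(a_k,r_k,\tilde r_k)$. By (18),
$$\big(m(\bar a,\rho)-m(\bar a,\tilde\rho)\big)(\rho-\tilde\rho)=0 .$$
Hence (4) yields the alternative
$$\rho=\tilde\rho,\qquad\text{or}\qquad\delta=0\ \text{ on the closed interval between }\rho\text{ and }\tilde\rho .\tag{22}$$

The continuous function $\Phi(a,r)=D(r,m(a,r))$ vanishes wherever $\delta(r)=0$. Also, $D(P_k)=\Phi(a_k,r_k)$ and $D(\tilde P_k)=\Phi(\tilde a_k,\tilde r_k)$. Thus (22) shows that $D(P_k)-D(\tilde P_k)\to0$ a.e., and (ii) follows from (16).

Assume (W). By (22), $\psi(r_k)-\psi(\tilde r_k)\to0$ a.e., and hence in $L^1(\Sigma)$. Since $\psi$ is affine on segments in $U$,
$$\psi(\tilde r_k)=\psi(r)+1_{\{r>r_*\}}(\tilde r_k-r).$$
Therefore $\psi(r_k)\rightharpoonup\psi(r)$ in $L^1(\Sigma)$, by (16).

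Suppose now that $P\in U_K$ at the point under consideration. For large $k$, either $\tilde P_k=P$, or $P\in C_i$ and $\tilde P_k$ lies on the compact segment $P+W_i(\mathbb R)(1,-z_i)$. In the latter case $K_i\le K$, because $P\notin U_{K_i-1}$. So $\tilde P_k$ stays in a compact subset of $U_K$.

It follows that $\delta(\tilde\rho)>0$, and (22) forces $\rho=\tilde\rho>0$. Thus $P_k-\tilde P_k\to0$, and $P_k\in U_K$ for large $k$. We have shown that $|\{P\in U_K,\ P_k\notin U_K\}|\to0$. By uniform integrability,
$$N_K(u_k)\le\int_{\{P\notin U_K\}}\psi(r_k)+\int_{\{P\in U_K,\ P_k\notin U_K\}}\psi(r_k)\longrightarrow N_K(u).$$
This proves (iii). □

## 6 Existence for the hyperbolic hemivariational inequality

**Theorem 6.1** *In the setting of Sect. 2, assume $[C_V]$, $[C_d]$, $[C_\mu]$, and either (S) or (W). Then Problem $(\mathcal P)$ has a solution such that*
$$E(u;t)+\int_0^t\!\!\int_{\Gamma_C}p\,\mu(|v|)|v|\le E(u;0)+\int_0^t(f,u')\qquad\forall t\in[0,T],\tag{23}$$
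*with equality if $\mu$ is bounded. Moreover, every auxiliary solution is a limit in $L^2(Q)$ of such solutions.*

*Proof* 1) Let $u^0$ be an auxiliary solution and $\eta>0$. We construct auxiliary solutions $u^n$ inductively. Slip rates are extended by zero outside $\Sigma$.

Given $u^n$, choose a mollifier $\varrho_n$ of radius at most $2^{-n}$ with
$$\|\varrho_n*v^n-v^n\|_{L^1}\le2^{-n}.$$
In case (W), use (14) to choose $K_n$ with $N_{K_n}(u^n)\le2^{-n}$. Convolution with a fixed mollifier turns weak convergence in $L^1(\Sigma)$ into strong convergence. Hence Proposition 5.1 provides $u^{n+1}$ with
$$\|u^{n+1}-u^n\|_{L^2(Q)}\le2^{-n-1}\eta,\qquad\int_\Sigma D(P^{n+1})\le2^{-n},$$
$$\|\varrho_i*(v^{n+1}-v^n)\|_{L^1}\le2^{-n}\qquad(i\le n),$$
and, in case (W),
$$N_{K_i}(u^{n+1})\le N_{K_i}(u^n)+2^{-n}\qquad(i\le n).$$
Then $u^n\to u$ in $L^2(Q)$, and $\|u-u^0\|_{L^2(Q)}\le\eta$.

2) The sequence $v^n$ is uniformly integrable. In case (S), this follows from (8). In case (W), it follows from (14), since $N_{K_i}(u^n)\le3\cdot2^{-i}$ for all $n\ge i$. The traces of $u^n$ converge, so $v^n\rightharpoonup v$ in $L^1(\Sigma)$ with $v=\partial_t(u_T|_\Sigma)$.

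By construction, $\|\varrho_n*(v^n-v)\|_{L^1}\le2^{1-n}$. Consequently,
$$\|v^n-v\|_{L^1}\le2^{-n}+2^{1-n}+\|\varrho_n*v-v\|_{L^1}\longrightarrow0 .$$

3) Along a subsequence, $v^n\to v$ and $D(P^n)\to0$ a.e., and $\xi^n\rightharpoonup\xi$ in $L^2(\Sigma)$. Where $v\ne0$, we have $\xi^n\to\mu(|v|)v/|v|$ pointwise. Where $v=0$, we have $|\xi^n|\le\mu_+(|v^n|)\to\mu(0)$. This proves (2).

By (8) and (1), $(u^n)''$ is bounded in $L^2(0,T;V^*)$. Hence (1) and the initial conditions pass to the limit. For every $t$, we also have $u^n(t)\rightharpoonup u(t)$ in $V$ and $(u^n)'(t)\rightharpoonup u'(t)$ in $H$. Now (7), weak lower semicontinuity, and Fatou's lemma give (23).

4) If $\mu$ is bounded, then so are the $\xi^n$, and the difference of two equations gives
$$E(u^n-u^{n'};t)\le C\|v^n-v^{n'}\|_{L^1}.$$
Thus the energies converge. Moreover, $\xi^n\cdot v^n\to\mu(|v|)|v|$ in $L^1(\Sigma)$. So (7) passes to the limit as an equality. □

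## 7 Nonuniqueness. Application to standard friction laws

In this section, a solution always means a solution of $(\mathcal P)$ with the energy properties stated in Theorem 6.1.

**Theorem 7.1** *Let the assumptions of Theorem 6.1 hold.*

(A) *If $\mu(0)>\inf\mu$ and there is no solution with $v\equiv0$, then there are infinitely many solutions.*

(B) *Suppose that $\mu$ is not nondecreasing and $u_0=u_1=0$. Let $f$ be a load for which the frictionless motion has nonzero slip on $\Sigma$. Such loads exist. Then, for all large $\Lambda$, there are infinitely many solutions with load $\Lambda f$.*

(C) *Suppose that $\Omega$ is a layer and $\mu$ is nonincreasing, with limit $\mu_\infty<\mu(0)$. Then, for every $\bar\mu\in(\mu_\infty,\mu(0))$, the motion with constant friction coefficient $\bar\mu$ is a limit in $L^2(Q)$ of solutions with coefficient $\mu$.*

*Proof* 1) For each constant $a\in\mathbb R$, let $u^a$ be an auxiliary solution for $(1/2,a)$. By Theorem 6.1, every $u^a$ lies in the closure of the solution set. If the $u^a$ are pairwise distinct, that set is therefore infinite.

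Suppose instead that $u^a=u^{a'}$ with $a\ne a'$. By (1), the friction forces coincide as well. Since $m_{1/2}(a,r)$ is strictly increasing in $a$ when $\delta(r)>0$, the common slip rate satisfies $\delta(|v|)=0$ a.e. on $\{v\ne0\}$.

Let $0<r_1<r_2$ be such that $\delta>0$ on $(r_1,r_2)$. We claim that
$$|v|\le r_1\quad\text{a.e. on }\Sigma .\tag{24}$$
Extend $u'$ by $u_1$ for $t<0$. For each disc $\Delta$ with closure in $\Gamma_C$, the slip rate then belongs to $H^{1/2}(\Delta\times(-1,T))$ and vanishes for $t<0$. Since $|v|$ omits $(r_1,r_2)$, the indicator of $\{|v|\ge r_2\}$ is a Lipschitz function of $v$. It therefore belongs to the same space. An integer-valued $H^{1/2}$ function on a connected open set is constant [2, Appendix B]. This proves (24).

2) In case (A), $\delta(0)>0$, so $r_1$ can be taken arbitrarily small. Then (24) gives $v=0$. Since $|\xi|\le\mu(0)$, the function $u^a$ is a solution with $v\equiv0$, contrary to the assumption.

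3) In case (B), a suitable interval $(r_1,r_2)$ exists because $\delta\not\equiv0$. Suppose that (24) holds for auxiliary solutions $u_\Lambda$ with loads $\Lambda f$, along a sequence $\Lambda\to\infty$. Their friction forces are bounded by $\mu_+(r_1)$. By (7), $u_\Lambda/\Lambda$ is bounded in energy, and it converges weakly to the unique frictionless motion. By (24), that motion has zero slip, which is a contradiction.

To find a load as in (B), take a nonzero $\phi\in C_c^\infty(\Sigma)$ and a cutoff $\zeta$ of small support that equals one near zero. The field $\bar u=\zeta(x_3)(\partial_2\phi,-\partial_1\phi,0)$ has zero boundary traction and nonzero slip. It is the frictionless motion for $f=\bar u''-\operatorname{Div}\mathcal A\varepsilon(\bar u)$.

4) In case (C), $\mu_-\equiv\mu_\infty$ and $\mu_+\equiv\mu(0)$. With $\theta=(\bar\mu-\mu_\infty)/(\mu(0)-\mu_\infty)$, we have $|m_\theta(a,r)-\bar\mu|\le Ce^{-a}$.

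Let $u^a$ now be an auxiliary solution for this $\theta$ and a large constant $a$. Let $\bar u$ be the motion given by Proposition 3.1 for the constant coefficient $\bar\mu$. By (8), $v^a$ is bounded in $L^1(\Sigma)$. Subtracting the equations and using (5), we get
$$E(u^a-\bar u;t)\le Ce^{-a}\int_\Sigma\big(|v^a|+|\bar v|\big)\longrightarrow0 .$$
Theorem 6.1 gives the conclusion. □

*Example 7.1* Let $\mu_s>\mu_k\ge0$ and $r_0>0$. The exponential weakening law
$$\mu(r)=\mu_k+(\mu_s-\mu_k)e^{-r/r_0}$$
satisfies (W) on every layer. For all data satisfying $[C_d]$, there is a solution with exact energy balance, however small $r_0$ is. By Theorem 7.1(C), the law does not determine the macroscopic friction: the solutions approximate the motion for every constant coefficient between $\mu_k$ and $\mu_s$.

If a term $c_0r$ or $c_0\log(1+r)$ with $c_0>0$ is added, we obtain a law of Stribeck type. It satisfies (S), so existence also holds for bounded bodies.

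*Example 7.2* Let $\Omega$ be the half-space and $V=\{w:w_T=0\text{ on }\partial\Omega\setminus\Gamma_C\}$. The natural boundary condition is then $\sigma_{33}=0$. Extend $u_T$ oddly and $u_3$ evenly across the plane. This gives a motion of the whole space with slip rate $2v$ on the crack $\Gamma_C$, without opening and without change of the normal stress.

Superposed on a uniform compression $p$, this is the usual model of a planar fault with Coulomb coefficient $\mu(\cdot/2)$. Theorems 6.1 and 7.1 apply to it under (S) or (W).

## 8 Concluding remarks. An outlook

For the problems treated here, existence requires neither viscosity, nor compactness of the velocity trace, nor a smallness condition. These devices are replaced by the ability of an elastic body to carry shear waves with a large slip rate and a small traction.

Under (S), the waves graze the contact surface and carry arbitrarily little energy. Under (W), they radiate energy into the body, and we used the layer geometry to keep them from returning. We have not proved existence for purely weakening laws in bounded bodies. We have also left open the nonmonotone laws whose coefficient converges to a finite supremum.

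Curved contact surfaces, anisotropic friction, and data of merely finite energy are outside our results. So are the unilateral constraint and the slip-dependent factor of the static model in [4, Sect. 7]. Finally, Theorem 7.1 shows that the energy balance does not select a solution, so a physical selection has to come from an additional principle.

## References

1. Adams, G.G.: Radiation of body waves induced by the sliding of an elastic half-space against a rigid surface. J. Appl. Mech. **67**, 1–5 (2000)
2. Bourgain, J., Brezis, H., Mironescu, P.: Lifting in Sobolev spaces. J. Anal. Math. **80**, 37–86 (2000)
3. Duvaut, G., Lions, J.-L.: Inequalities in Mechanics and Physics. Springer, Berlin (1976)
4. Gwinner, J.: From the Fan-KKM principle to extended real-valued equilibria and to variational-hemivariational inequalities with application to nonmonotone contact problems. Fixed Point Theory Algorithms Sci. Eng. (2022)
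5. Höllig, K.: Existence of infinitely many solutions for a forward backward heat equation. Trans. Am. Math. Soc. **278**, 299–316 (1983)
6. Ionescu, I.R.: Viscosity solutions for dynamic problems with slip-rate dependent friction. Q. Appl. Math. **60**, 461–476 (2002)
7. Ionescu, I.R., Paumier, J.-C.: On the contact problem with slip rate dependent friction in elastodynamics. Eur. J. Mech. A, Solids **13**, 555–568 (1994)
8. Kim, S., Koh, Y.: Weak solutions for one-dimensional non-convex elastodynamics. arXiv:1512.08428
9. Kim, S., Yan, B.: On Lipschitz solutions for some forward-backward parabolic equations. arXiv:1506.05847
10. Kuttler, K., Shillor, M.: Dynamic contact with Signorini's condition and slip rate dependent friction. Electron. J. Differ. Equ. **2004**(83), 1–21 (2004)
11. Mao, S., Qu, P.: Non-uniqueness for the nonlinear dynamical Lamé system. arXiv:2502.07385
12. Migórski, S., Ochal, A., Sofonea, M.: Nonlinear Inclusions and Hemivariational Inequalities: Models and Analysis of Contact Problems. Springer, New York (2013)
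13. Müller, S., Šverák, V.: Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. Math. **157**, 715–742 (2003)
14. Pipping, E.: Existence of long-time solutions to dynamic problems of viscoelasticity with rate-and-state friction. arXiv:1703.04289
15. Renard, Y.: Singular perturbation approach to an elastic dry friction problem with non-monotone coefficient. Q. Appl. Math. **58**, 303–324 (2000)
16. Rice, J.R., Lapusta, N., Ranjith, K.: Rate and state dependent friction and the stability of sliding between elastically deformable solids. J. Mech. Phys. Solids **49**, 1865–1898 (2001)
17. Sofonea, M., Migórski, S.: Variational-Hemivariational Inequalities with Applications. CRC Press, Boca Raton (2018)
18. Zhang, K.: On existence of weak solutions for one-dimensional forward-backward diffusion equations. J. Differ. Equ. **220**, 322–353 (2006)
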